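# A SHORT REGRET PROOF FOR ADAPTIVE UNBIASED CLIENT SAMPLING VIA A SQUARE-ROOT POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can lower the variance of its global estimates by learning which clients to sample. The main theorem of Zeng et al. (2023) states that their K-Vib sampler has expected regret $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$ with $N$ clients, $T$ rounds and communication budget $K$. This paper gives a short, self-contained proof for the same sampler and parameters. We express the best cost in hindsight as a function of the square roots of the cumulative feedback. After a shift, this function increases in each round by at least the learner's cost, so the costs telescope. One second-moment calculation then accounts for partial feedback. The proof covers adaptive feedback and sampling probabilities that reach one, and it uses no external regret theorem or concentration inequality. A few optional lines remove the logarithmic factor.

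## 1 INTRODUCTION

We consider federated learning (FL) with $N$ equally weighted clients and the objective

$$\min_w f(w):=\frac1N\sum_{i=1}^N f_i(w).$$

In round $t$, the server includes each client $i$ in a set $S^t$ independently with probability $p_i$. It estimates the average of the local updates $g_i^t$ by $d^t=\frac1N\sum_{i\in S^t}g_i^t/p_i$. The variance of this unbiased estimate depends on $p$ only through $\sum_i\|g_i^t\|^2/p_i$. Since only sampled clients report, choosing $p$ is an online problem with partial feedback.

Borsos et al. (2018) obtained regret $\tilde{\mathcal O}(N^{1/3}T^{2/3})$ for one sample per round. Zeng et al. (2023, Theorem 3.4) extended the method to an expected sample size $K$ and gained a factor $K^{4/3}$. Both proofs restrict the probability simplex, bound the stability of follow-the-regularized-leader (FTRL), and solve a second optimization problem to pay for the restriction. To pass from estimated to true feedback, Borsos et al. use a version of Freedman's inequality and bound the conditional variances through the regret itself. Zeng et al. invoke their theorem for this step.

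We replace these steps with a direct argument. The contributions are as follows.

**A telescoping proof.** One chain of inequalities bounds each round's cost by the increment of a potential (Lemma 3.2). It replaces the FTRL lemma, the stability estimate and the restricted simplex.

**Partial feedback from second moments.** The estimation error is controlled by expanding the square of a martingale (Lemma 3.3). No tail bound is needed.

**The theorem at full strength.** We bound the expected regret against the best probabilities in hindsight, assuming only bounded feedback (Theorem 3.4). The constraints $p_i\le1$ may be active. Appendix D, which the main proof does not use, removes the logarithm and shows that the resulting rate is tight for K-Vib.

## 2 PRELIMINARIES

This section describes the optimal probabilities for known feedback and then the online problem. Arithmetic, square roots, maxima and inequalities on vectors are coordinatewise, and scalars are identified with constant vectors. The norm $\|\cdot\|$ is Euclidean.

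### 2.1 OPTIMAL SAMPLING PROBABILITY AND ITS COST

The feasible probabilities are

$$\Delta:=\Big\{p\in(0,1]^N:\ \sum_{i=1}^Np_i=K\Big\}.$$

If $K=N$, this set is a single point and the regret is zero. We therefore assume $0<K<N$ and write $r:=N/K$. For $v\ge0$, define the **potential**

$$\Phi(v):=\inf_{p\in\Delta}\sum_{i=1}^N\frac{v_i^2}{p_i}.$$

For $x>0$, the continuous function $c\mapsto\sum_i\min(1,x_i/c)$ equals $N$ up to $c=\min_ix_i$ and then decreases strictly to zero. Let $c(x)$ be the unique point where it equals $K$, and set

$$z(x):=\max\big(x,c(x)\big),\qquad p(x):=\frac{x}{z(x)}\in\Delta.$$

Thus $p(x)$ is proportional to $x$, subject to a cap at one.

**Lemma 2.1** (Optimal probability and potential). *For $x>0$ and $v\ge0$:*

*(a) $p(x)$ attains $\Phi(x)$, and $\Phi(v)\ge\Phi(x)+2\langle z(x),v-x\rangle$;*

*(b) if $x\le x'$, then $z(x)\le z(x')$;*

*(c) $\|z(x)\|\le r\|x\|$.*

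**Remark.** By strict convexity the minimizer is unique, so $p(x)$ is the sampling rule of Zeng et al. (2023, Lemmas 2.3 and 3.3). Parts (a) and (b) say that $2z$ is a monotone subgradient of $\Phi$. The proof is in Appendix B.

### 2.2 THE ONLINE SAMPLING PROBLEM

Let $\pi_t(i)=\|g_i^t\|$ be the feedback of client $i$. Write

$$a_t:=\pi_t^2,\qquad A_t:=\sum_{s\le t}a_s,\qquad \ell_t(p):=\sum_{i=1}^N\frac{a_t(i)}{p_i}.$$

The server plays $\tilde p^t\in\Delta$, draws $S^t$, and observes $\pi_t(i)$ for $i\in S^t$. Let $\mathcal F_t$ contain the history before this draw, together with $\tilde p^t$ and the whole vector $\pi_t$. The draw uses fresh randomness, so $\Pr(i\in S^t\mid\mathcal F_t)=\tilde p_i^t$. The feedback may be random and may depend on all earlier draws, as it does in FL.

The static regret is

$$\mathrm{Regret}_S(T):=\sum_{t=1}^T\ell_t(\tilde p^t)-\inf_{p\in\Delta}\sum_{t=1}^T\ell_t(p)=\sum_{t=1}^T\ell_t(\tilde p^t)-\Phi\big(\sqrt{A_T}\big).$$

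## 3 ANALYSIS OF THE K-VIB SAMPLER

We treat full feedback first and then partial feedback. Of Assumption 3.1 in Zeng et al. (2023), we need only the following part.

**Assumption 3.1** (Bounded feedback). *There is $G>0$ such that $0\le\pi_t(i)\le G$ for all $t$ and $i$.*

### 3.1 FULL FEEDBACK

The central lemma is deterministic. We state it for an arbitrary sequence so that it also applies to estimated feedback.

**Lemma 3.2** (Telescoping costs). *Let $\gamma>0$, $b_1,\dots,b_T\in[0,\gamma]^N$ and $B_t=\sum_{s\le t}b_s$. The probabilities $p^t=p\big(\sqrt{B_{t-1}+\gamma}\big)$ satisfy*

$$\sum_{t=1}^T\sum_{i=1}^N\frac{b_t(i)}{p_i^t}\le\Phi\big(\sqrt{B_T}+\sqrt\gamma\big).$$

**Remark.** The best cost in hindsight is $\Phi(\sqrt{B_T})$. The whole price of playing online is therefore a shift of the argument by $\sqrt\gamma$. The proof is in Appendix C.1.

### 3.2 PARTIAL FEEDBACK

K-Vib applies this rule to importance-weighted feedback and mixes the result with uniform probabilities.

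---

**Algorithm 1** K-Vib (Zeng et al., 2023)

**Input:** $N$, $K$, $T$, $\gamma>0$, $\theta\in(0,1]$. Set $\tilde A_0=0$.

**For** $t=1,\dots,T$:

1. Compute $p^t=p\big(\sqrt{\tilde A_{t-1}+\gamma}\big)$.
2. Set $\tilde p^t=(1-\theta)p^t+\theta K/N$.
3. Include each client $i$ in $S^t$ independently with probability $\tilde p_i^t$.
4. Set $\tilde a_t(i)=\mathbb I_{i\in S^t}\,a_t(i)/\tilde p_i^t$ and $\tilde A_t=\tilde A_{t-1}+\tilde a_t$.

---

Since the potential takes square roots as its argument, we measure the estimation error on the same scale:

$$D:=\sqrt{\tilde A_T+\gamma}-\sqrt{A_T+\gamma}.$$

**Lemma 3.3** (Estimation error). *Under Assumption 3.1, Algorithm 1 with $\gamma=G^2\frac N{K\theta}$ satisfies*

$$\mathbb E\|D\|^2\le N\gamma\log\big(1+G^2T/\gamma\big).$$

**Theorem 3.4** (Expected static regret of K-Vib). *Suppose Assumption 3.1 holds and $TK\ge N$. With $\theta=\big(\frac N{TK}\big)^{1/3}$ and $\gamma=G^2\frac N{K\theta}$, Algorithm 1 satisfies*

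$$\frac1{N^2}\,\mathbb E\big[\mathrm{Regret}_S(T)\big]\le\Big(9+4\sqrt{\log(1+\theta^{-2})}\Big)\frac{G^2N^{1/3}T^{2/3}}{K^{4/3}}=\tilde{\mathcal O}\big(N^{\frac13}T^{\frac23}/K^{\frac43}\big).$$

**Summary.** Apart from the cost of mixing, Lemma 3.2 bounds the expected cost by $\mathbb E\,\Phi\big(\sqrt{\tilde A_T}+\sqrt\gamma\big)$. Lemma 3.3 shows that this argument is close to $\sqrt{A_T}$, and Lemma 2.1 converts that distance into regret. Appendices C.2 and C.3 give the details.

## 4 CONCLUSION AND FUTURE WORK

The regret bound of K-Vib follows from a telescoping potential and a second-moment estimate. The proof uses only the inclusion probabilities of $S^t$, so the same regret bound holds for any sampling procedure with those marginals. We have not revisited the separate FedAvg convergence analysis of Zeng et al. A natural next question is whether a time-varying shift gives an equally short analysis when $T$ and $G$ are unknown.

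## REFERENCES

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 2002.

Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018. arXiv:1802.04715.

W. Chen, S. Horváth, and P. Richtárik. Optimal client sampling for federated learning. *TMLR*, 2022. arXiv:2010.13723.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

A. El Hanchi and D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*, 2020.

S. Horváth and P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. *ICML*, 2019.

T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. arXiv:2406.15180, 2024.

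T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

A. M. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *JMLR*, 2016. arXiv:1512.08204.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

D. Zeng et al. Exploring federated optimization by reducing variance of adaptive unbiased client sampling. Preprint, 2023. Revised as *Enhanced federated optimization: Adaptive unbiased client sampling with reduced variance*, TMLR, 2025, arXiv:2310.02698. Our statement numbers and comments on proofs refer to the 2023 version.

B. Zhao, L. Wang, Z. Liu, Z. Zhang, J. Zhou, C. Chen, and M. Kolar. Adaptive client sampling in federated learning via online learning with bandit feedback. *JMLR*, 2025.

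# Appendices

## A RELATED WORK

This paper draws on work in importance sampling, online variance reduction and potential-based online learning.

**Importance Sampling.** The capped probabilities $p(x)$ appear in Horváth & Richtárik (2019) and, for FL, in Chen et al. (2022). For integer $K$, the function $\Phi$ is the square of the $K$-support norm of Argyriou et al. (2012), in the variational form of McDonald et al. (2016). Lemma 2.1 collects elementary properties of this known function.

**Online Variance Reduction.** The closest earlier proofs are those of Borsos et al. (2018) and Zeng et al. (2023), to whom the algorithm and the rate are due. For one sample per round, Borsos et al. prove a pseudo-regret bound without logarithms (Theorem 7). Their expected-regret bound for adaptive feedback has logarithmic factors (Theorem 8). El Hanchi & Stephens (2020) and Zhao et al. (2025) analyze different samplers against dynamic comparators.

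**Potentials in Online Learning.** The scalar inequality (4) below is the usual step in analyses of adaptive learning rates (Auer et al., 2002; McMahan & Streeter, 2010; Duchi et al., 2011). The use of a regularizer that dominates one increment also appears in Duchi et al. Kesselheim et al. (2024, Appendix D) use shifted norms whose powers have monotone gradients for online linear optimization. Inequality (5) is a scalar form of the self-normalized martingale recursion familiar from Lai & Wei (1982). Our contribution is to combine these ideas in square-root coordinates, where they give the K-Vib bound directly.

## B THE POTENTIAL: PROOF OF LEMMA 2.1

*Proof.* Abbreviate $c=c(x)$, $z=z(x)$ and $p=p(x)$, and let $u\in\Delta$. For each $i$, either $z_i=c$, or $z_i>c$ and $p_i=1\ge u_i$. Hence $(z_i^2-c^2)(u_i-p_i)\le0$. Summing and using $\sum_iu_i=\sum_ip_i$ gives

$$\sum_iz_i^2u_i\le\sum_iz_i^2p_i=\langle z,x\rangle.\tag{1}$$

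(a) Since $(v_i-z_iu_i)^2\ge0$, we have $v_i^2/u_i\ge2z_iv_i-z_i^2u_i$. By (1),

$$\sum_i\frac{v_i^2}{u_i}\ge2\langle z,v\rangle-\langle z,x\rangle,$$

with equality when $v=x$ and $u=p$. Thus $p$ attains $\Phi(x)=\langle z,x\rangle$. Taking the infimum over $u$ gives the stated inequality.

(b) Increasing $x$ does not decrease $\sum_i\min(1,x_i/c)$ at any $c$. Hence $c(x)\le c(x')$, and so $z(x)\le z(x')$.

(c) Taking $u_i=1/r$ in (1) gives $\|z\|^2\le r\langle z,x\rangle\le r\|z\|\|x\|$. $\square$

## C DETAILED PROOFS OF THE REGRET BOUND

For Algorithm 1 we may take $G=1$. Indeed, dividing $\pi_t$ by $G$ and $\gamma$ by $G^2$ leaves the probabilities unchanged and divides the costs and $\|D\|^2$ by $G^2$. Then $\gamma=r/\theta$. Since $\tilde p^t\ge\theta/r$,

$$\mathbb E[\tilde a_t\mid\mathcal F_t]=a_t\le1,\qquad 0\le\tilde a_t\le\frac1{\tilde p^t}\le\gamma.\tag{2}$$

Convexity of $s\mapsto1/s$ also gives

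$$\frac1{\tilde p^t}\le\frac{1-\theta}{p^t}+\theta r.\tag{3}$$

### C.1 TELESCOPING COSTS: PROOF OF LEMMA 3.2

*Proof.* Put $x_t=\sqrt{B_{t-1}+\gamma}$ and $y_t=\sqrt{B_t}+\sqrt\gamma$. Since $0\le b_t\le\gamma$, we have $\sqrt{B_t}\le x_t\le y_{t-1}\le y_t$. Therefore

$$b_t=\big(\sqrt{B_t}+\sqrt{B_{t-1}}\big)(y_t-y_{t-1})\le2x_t(y_t-y_{t-1}).\tag{4}$$

Divide by $p^t$ and use $x_t/p^t=z(x_t)$. Parts (b) and (a) of Lemma 2.1, in that order, give

$$\sum_i\frac{b_t(i)}{p_i^t}\le2\langle z(x_t),y_t-y_{t-1}\rangle\le2\langle z(y_{t-1}),y_t-y_{t-1}\rangle\le\Phi(y_t)-\Phi(y_{t-1}).$$

Sum over $t$ and use $\Phi(y_0)\ge0$. $\square$

### C.2 ESTIMATION ERROR: PROOF OF LEMMA 3.3

*Proof.* Fix a client and omit its index. Let $M_t=\tilde A_t-A_t$. By (2), the increment $\tilde a_t-a_t$ has conditional mean zero, so

$$\mathbb E[M_t^2\mid\mathcal F_t]\le M_{t-1}^2+\mathbb E[\tilde a_t^2\mid\mathcal F_t].$$

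Let $\gamma=h_0\le h_1\le\dots\le h_T$ be any sequence with $h_t$ measurable with respect to $\mathcal F_t$. Divide by $h_t$, use $M_{t-1}^2/h_t\le M_{t-1}^2/h_{t-1}$, take expectations and sum:

$$\mathbb E\,\frac{M_T^2}{h_T}\le\mathbb E\sum_{t=1}^T\frac{\tilde a_t^2}{h_t}.\tag{5}$$

Choose $h_t=A_t+\gamma$. Since $D=M_T/\big(\sqrt{\tilde A_T+\gamma}+\sqrt{A_T+\gamma}\big)$, we have $D^2\le M_T^2/h_T$. By (2), $\mathbb E[\tilde a_t^2\mid\mathcal F_t]\le\gamma a_t$ and $A_T\le T$. Hence

$$\mathbb E D^2\le\gamma\,\mathbb E\sum_{t=1}^T\frac{a_t}{A_t+\gamma}\le\gamma\int_0^T\frac{ds}{s+\gamma}=\gamma\log(1+T/\gamma).$$

Sum over the clients. $\square$

### C.3 EXPECTED REGRET: PROOF OF THEOREM 3.4

*Proof.* The parameters satisfy $\theta^3=r/T\le1$, so $\gamma=\theta^2T\le T$. Put

$$y:=\sqrt{\tilde A_T}+\sqrt\gamma,\qquad \sigma:=\Big(\frac{\mathbb E\|D\|^2}{N\gamma}\Big)^{1/2}.$$

**Bounding the cost.** By (3), $\ell_t(\tilde p^t)\le\ell_t(p^t)+\theta rN$. Since $p^t$ is $\mathcal F_t$-measurable, (2) lets us replace $a_t$ by $\tilde a_t$ in $\mathbb E\,\ell_t(p^t)$. Lemma 3.2 with $b_t=\tilde a_t$ then gives

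$$\mathbb E\sum_{t=1}^T\ell_t(\tilde p^t)\le\theta rNT+\mathbb E\sum_{t=1}^T\sum_{i=1}^N\frac{\tilde a_t(i)}{p_i^t}\le\theta rNT+\mathbb E\,\Phi(y).\tag{6}$$

**Comparing with hindsight.** Parts (a) and (c) of Lemma 2.1, applied at $x=y$, give

$$\Phi(y)-\Phi\big(\sqrt{A_T}\big)\le2\big\langle z(y),y-\sqrt{A_T}\big\rangle\le2r\,\|y\|\,\big\|y-\sqrt{A_T}\big\|.\tag{7}$$

In the identity

$$y-\sqrt{A_T}=D+\Big(y-\sqrt{\tilde A_T+\gamma}\Big)+\Big(\sqrt{A_T+\gamma}-\sqrt{A_T}\Big),$$

both bracketed vectors lie in $[0,\sqrt\gamma]^N$. Also $\mathbb E\tilde A_T=\mathbb EA_T\le T$. The triangle inequality in $L^2$ therefore gives

$$\big(\mathbb E\|y\|^2\big)^{1/2}\le\sqrt{NT}+\sqrt{N\gamma}\le2\sqrt{NT},\qquad\big(\mathbb E\|y-\sqrt{A_T}\|^2\big)^{1/2}\le(2+\sigma)\sqrt{N\gamma}.\tag{8}$$

**Summary.** Combine (6)–(8) by Cauchy–Schwarz and use $\sqrt{T\gamma}=\theta T$:

$$\mathbb E\big[\mathrm{Regret}_S(T)\big]\le\theta rNT+4(2+\sigma)\,rN\sqrt{T\gamma}=(9+4\sigma)\,\theta rNT.\tag{9}$$

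Lemma 3.3 gives $\sigma^2\le\log(1+\theta^{-2})$. Finally, $\theta rNT/N^2=\theta T/K=N^{1/3}T^{2/3}/K^{4/3}$. $\square$

## D FURTHER DISCUSSIONS

The proof of Theorem 3.4 is complete. This appendix sharpens the bound and explains the role of the cap. We keep $G=1$ in the calculations.

### D.1 REMOVING THE LOGARITHM

**Proposition D.1** (Regret without logarithms). *Under the hypotheses of Theorem 3.4,*

$$\frac1{N^2}\,\mathbb E\big[\mathrm{Regret}_S(T)\big]\le19\,G^2N^{1/3}T^{2/3}/K^{4/3}.$$

*Proof.* By (9), it suffices to show $\sigma^2\le6$, because $9+4\sqrt6<19$. Let $x_t=\sqrt{\tilde A_{t-1}+\gamma}\le y$. By (2), (3) and Lemma 2.1(b),

$$x_t\tilde a_t\le\frac{x_t}{\tilde p^t}\le(1-\theta)z(y)+\theta ry=:m.$$

Lemma 2.1(c) gives $\|m\|\le r\|y\|$.

In each coordinate, $x_t^2\ge\max(\gamma,s)$ for all $s\in[\tilde A_{t-1},\tilde A_t]$. Hence

$$\sum_{t=1}^T\frac{\tilde a_t^2}{x_t^2}\le m\sum_{t=1}^T\frac{\tilde a_t}{x_t^3}\le m\int_0^\infty\frac{ds}{\max(\gamma,s)^{3/2}}=\frac{3m}{\sqrt\gamma}.$$

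We also have $D^2\le M_T^2/(\tilde A_T+\gamma)\le M_T^2/x_T^2$. Apply (5) with $h_t=x_t^2$, sum over the clients, and use (8):

$$\mathbb E\|D\|^2\le\frac{3\sqrt N}{\sqrt\gamma}\,\mathbb E\|m\|\le6rN\sqrt{T/\gamma}=\frac{6rN}{\theta}=6N\gamma.\qquad\square$$

### D.2 TIGHTNESS FOR K-VIB

Let $N$ be even and $K\le N/2$. Give half of the clients feedback $1$ in every round and the others feedback $0$. The infimum of the cost per round is $N^2/(4K)$. Mixing assigns total probability at least $\theta K/2$ to the second half, so Cauchy–Schwarz gives

$$\ell_t(\tilde p^t)\ge\frac{(N/2)^2}{K(1-\theta/2)}\ge\frac{N^2}{4K}\Big(1+\frac\theta2\Big).$$

Thus $\mathrm{Regret}_S(T)/N^2\ge\theta T/(8K)$, which matches Proposition D.1 up to a constant. This lower bound concerns K-Vib with the prescribed parameters and says nothing about other samplers.

### D.3 PROBABILITIES THAT REACH ONE

The proof in Zeng et al. (2023, Corollary B.7 and Appendix C.2) uses the uncapped formula $p_i=Kx_i/\sum_jx_j$. That formula requires $K\max_ix_i\le\sum_ix_i$, which can fail under the theorem's assumptions. For example, take $K\ge2$, and let one client have constant feedback $1$ while the others have feedback $0$. The condition then fails at $x=\sqrt{A_T}$.

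The same example shows that the comparator must obey the cap, as it does in their Lemma B.6. Every sampler pays at least $T$, whereas an uncapped comparator could pay arbitrarily close to $T/K$. Our proof handles capped and uncapped coordinates together through inequality (1).
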